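# On Robustness to Byzantine Coordinates in Non-Convex Block Coordinate Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Block coordinate methods let different agents supply different parts of a gradient. For non-convex costs, normalized updates are known to reach an $\mathcal O(1/\sqrt T)$-stationary point in $T$ queries, provided that every block is corrupted with probability below $1/2$. We ask what remains possible when $m$ coordinates are Byzantine, so that their partial derivatives may never be reported correctly. We prove that one Byzantine coordinate does not change the exponent. In any dimension, $\epsilon^{-2-o(1)}$ queries to the other blocks generate $\epsilon^{-2-o(1)}$ points, one of which has a full gradient of norm at most $\epsilon$. That point can be identified with $\epsilon^{-o(1)}$ trusted evaluations of the cost. Two Byzantine coordinates do change the exponent. For every $m\ge1$, the optimal number of candidates is $\Theta(\epsilon^{-2m})$, and the dimension-free query complexity lies between $\Omega(\epsilon^{-2m})$ and $\tilde{\mathcal O}(\epsilon^{-2m-6})$.**

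## I. INTRODUCTION

Block coordinate methods update one group of variables at a time [1], [2]. When the partial gradients come from different machines, they need not be equally reliable. Turan, Uribe, Wai, and Alizadeh [3] model this by letting an adversary replace the $i$'th partial gradient with probability $p_i$. They show that the normalized random block coordinate method (NRBCM) visits an $\epsilon$-stationary point within $\mathcal O(\epsilon^{-2})$ iterations if $p_i<1/2$ for all $i$.

A single captured machine violates this hypothesis, even if it is responsible for only one scalar variable. In this paper, we ask whether the reliable blocks can make up for it. They determine the cost only up to an arbitrary additive function of the captured variables, so no method can name the solution. A method might nevertheless generate a short sequence of points that contains one. The obvious attempt is to place the captured variables on a grid and run a descent method at each grid point. For non-convex costs, this can fail however fine the grid is (Section IV).

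We establish the following, with no dependence on the dimensions of the reliable blocks:

- With one Byzantine coordinate, an $\epsilon$-stationary point can be visited using $\epsilon^{-2}2^{\mathcal O(\sqrt{\log(1/\epsilon)})}$ queries, under the smoothness assumption of [3]. The exponent $2$ is optimal. A subpolynomial number of trusted function values suffices to single out the point.
- With $m$ Byzantine coordinates, a list of $\mathcal O(\epsilon^{-2m})$ points containing an $\epsilon$-stationary point can be computed with $\tilde{\mathcal O}(\epsilon^{-2m-6})$ queries.
- Both the list length and the number of queries must be $\Omega(\epsilon^{-2m})$, already at corruption probability $2/3$. Hence the rate $T^{-1/2+o(1)}$ is attainable if and only if $m\le1$.

**Related work:** Three lines of research bear on this question.

1) *Optimization with unreliable gradients:* The closest work is [3], whose oracle and normalized step we adopt. Its predecessor [4] treats full subgradients under an acute angle condition. Other recent work bounds the size of the perturbation or of the bias [5], [6], and [7] surveys noisy oracles. We know of no earlier non-convex guarantee that covers a coordinate about which the feedback says nothing.

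2) *List decoding:* Returning several candidates is the standard response to an unreliable majority, and selecting among them with a little trusted information is the semi-verified model of [8]. Lists have been used in optimization with oblivious noise [9] and in federated learning [10]. In those settings, some of the feedback is informative about the entire gradient.

3) *Complexity of stationary points:* Without corruption, the dimension-free complexity is $\Theta(\epsilon^{-2})$ [11]. In one dimension, it is $\Theta(\log(1/\epsilon))$ when values and derivatives are available [12]. Continuation methods [13] follow a curve of partially stationary points as a scalar parameter varies, at a cost governed by the length and regularity of the curve. Our method needs no such curve. Its nested checks resemble the rewinding schemes of interactive coding [14]. Our method for general $m$ uses the survivor rule of the Viterbi algorithm [15].

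**Paper Organization:** Section II describes the model. Section III presents Algorithm 1, analyzes it for one Byzantine coordinate, and states the bounds for several. Section IV gives an example, and Section V concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $[q]=\{1,\dots,q\}$. The signs $\pm$ are identified with $\pm1$, and $\tilde{\mathcal O}$ hides logarithmic factors.

## II. PROBLEM SETUP

Let $f:\mathbb R^d\times\mathbb R^m\to\mathbb R$ be continuously differentiable, with argument $z=(x,y)$. The vector $x$ consists of $q\ge1$ *reliable* blocks $x(1),\dots,x(q)$ of arbitrary dimensions. The entries of $y$ are the *Byzantine* coordinates and form the scalar blocks $q+1,\dots,q+m$. A larger Byzantine block can be split into its coordinates. Let $U_i$ embed block $i$ into $\mathbb R^{d+m}$, and let $\nabla_if=U_i^T\nabla f$.

**Assumption 1.** *There are known constants $L_i>0$ and $\Delta$ such that the initial point satisfies $f(z_0)-\inf f\le\Delta$, and*

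$$\|\nabla_if(z+U_ih)-\nabla_if(z)\|\le L_i\|h\|\quad\text{for all }z,\ h,\ i\in[q+m].$$

As in [3], nothing is assumed about how $\nabla_if$ varies with the other blocks.

A *query* $(z,i)$ is corrupted with probability $p_i$, independently of the past. An uncorrupted query returns $\nabla_if(z)$, and a corrupted one returns whatever the adversary chooses. We assume $p_i\le\bar p<1/2$ for $i\in[q]$, with $\bar p$ known. For $i>q$, any $p_i\le1$ is allowed. The task is to produce a list of points, one of which is *$\epsilon$-stationary*, meaning $\|\nabla f(z)\|\le\epsilon$. This norm includes the Byzantine coordinates.

*Scaling.* Put

$$\Lambda=\sum_{i=1}^{q+m}L_i,\qquad \gamma=\frac{\epsilon}{3\sqrt\Lambda},\qquad n=\frac{9\Lambda\Delta}{\epsilon^2},$$

and suppose $n\ge2$. Our algorithms work with the function $\gamma^{-2}f\big(z_0+\gamma\sum_iL_i^{-1/2}U_iz(i)\big)$, which we again call $f$. It has all block constants equal to $1$ and satisfies $f(0)-\inf f\le n$. Call $z$ *flat* if $\|\nabla_if(z)\|\le3$ for all $i\in[q+m]$. A flat point is $\epsilon$-stationary in the original variables, because $9\gamma^2\Lambda=\epsilon^2$.

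Integrating Assumption 1 gives the two-sided form of the block descent lemma [2]:

$$|f(z+U_ih)-f(z)-\langle\nabla_if(z),h\rangle|\le\tfrac12\|h\|^2.\tag{1}$$

In particular, a normalized step satisfies

$$\|\nabla_if(z)\|>3\ \Longrightarrow\ f\Big(z-\frac{U_i\nabla_if(z)}{\|\nabla_if(z)\|}\Big)\le f(z)-2.\tag{2}$$

*Voting.* Suppose that an algorithm requests at most $Q$ reliable partial gradients. We obtain each by repeating the query

$$R(Q,\delta)=\Big\lceil\frac{2\ln(Q/\delta)}{(1-2\bar p)^2}\Big\rceil$$

times and taking the majority answer, or zero if there is none. By Hoeffding's inequality and a union bound, all votes are correct with probability at least $1-\delta$.

## III. ROBUSTNESS TO BYZANTINE COORDINATES

Call $y$ the *height* of the point $z=(x,y)$, written $y(z)$. The *distance* between $(x,y)$ and $(x',y')$ will mean $\sum_{i\in[q]}\|x(i)-x'(i)\|$. Points at different heights cannot be compared using the reliable blocks, but points at the same height can.

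**Lemma 1.** *Let $w,w'$ have the same height and distance at most $D>0$, and let $\eta>0$. From at most $q+D^2/\eta$ reliable partial gradients, one can compute a number $V$ with*

$$f(w)-f(w')\le V\le f(w)-f(w')+\eta.\tag{3}$$

*Proof:* Move from $w'$ to $w$ one block at a time, cutting the move in each block into as few pieces of length at most $\eta/D$ as possible. There are at most $q+D^2/\eta$ pieces. Sum the linear approximations of the increments of $f$ along them. By (1), the total error is at most $\frac12(\eta/D)D=\eta/2$. Adding $\eta/2$ to the sum gives $V$. ∎

We first take $m=1$. If the reliable partial gradients are small at a point that is not flat, then a unit step up or down in height decreases $f$, but we do not know which. Following both guesses for $t$ steps would create $2^t$ branches.

However, a branch that reverses direction returns to a height it has already visited, and there its predicted decrease can be checked. If the check fails, we discard the reversal. If it succeeds, the decrease is real whether or not the intervening guesses were right, so we discard the alternative. Only two branches survive, one going up and one going down. Since accurate checks over long distances are expensive, we apply this idea recursively, with a tolerance that grows with the scale.

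**Definition 1.** *For $\sigma\in\{+,-\}$, a $\sigma$-trail from $z$ is a sequence of entries $(w_0,c_0),\dots,(w_s,c_s)$ with $(w_0,c_0)=(z,0)$, $c_j\ge0$, and $y(w_{j+1})-y(w_j)\in\{0,\sigma\}$. Its last entry is its tip. The credit of an entry is $c_j$, and its score is $f(w_j)+c_j$. A violation is a pair of entries in which the later one has the strictly larger score.*

Credits record the predicted decrease of $f$, and a violation shows that a prediction was wrong. If $B$ is a trail from the tip point of $A$, we form $A\oplus B$ by adding the tip credit of $A$ to all credits of $B$ and joining the two at their common entry.

---

**Algorithm 1** $\mathrm{Fork}_k(z)$

**Input:** Point $z$, depth $k\ge0$, and a fixed integer $K\ge2$.
**Output:** A $+$-trail $A^+$ and a $-$-trail $A^-$ from $z$.

**If $k=0$:**

1. Add $z$ to the output list and obtain $\nabla_if(z)$ for all $i\in[q]$.
2. If one of these has norm above $3$, set $w^+=w^-=z-U_i\nabla_if(z)/\|\nabla_if(z)\|$ for such an $i$. Otherwise set $w^\pm=z\pm U_{q+1}$.
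3. Return $A^\pm=((z,0),(w^\pm,2))$.

**If $k\ge1$:**

4. Set $\eta=K^{k-1}$ and $(A^+,A^-)=\mathrm{Fork}_{k-1}(z)$. This is round $1$.
5. In each round $r=2,\dots,2K-1$, do the following for $\sigma=+$ and then for $\sigma=-$:
   - Let $(u,a)$ be the tip of $A^\sigma$, and compute $(B^+,B^-)=\mathrm{Fork}_{k-1}(u)$.
   - Let $(w,c)$ be the first entry of $B^{-\sigma}$ at height $y(z)$, or its tip if there is no such entry.
   - Let $(w',c')$ be the first entry of $A^\sigma$ at height $y(w)$. Compute $V$ as in (3), and set $\hat c=a+c-\eta$.
   - *Advance:* if $V+\hat c>c'$, replace $A^\sigma$ by $A^\sigma\oplus B^\sigma$.
   - *Retreat:* if $V+\hat c\le c'$ and $y(w)\ne y(z)$, delete the entries of $A^\sigma$ after $(w',c')$ and append $(w,\hat c)$.
   - *Restart:* if $V+\hat c\le c'$ and $y(w)=y(z)$, compute $(C^+,C^-)=\mathrm{Fork}_{k-1}(w)$, replace both trails by $A^\pm=((z,0),(w,\hat c))\oplus C^\pm$, and end the round.
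6. Return $(A^+,A^-)$.

---

Our main result is the following.

**Theorem 1.** *Let $m=1$ and let Assumption 1 hold. Fix $\delta\in(0,1)$ and an integer $K\ge2$, and put*

$$H=\lceil\log_Kn\rceil,\qquad Q=27\,qK^3\,16^H\,n.$$

*The call $\mathrm{Fork}_H(0)$ makes at most $Q\cdot R(Q,\delta)$ queries, none to the Byzantine coordinate, and lists at most $K6^Hn$ points. With probability at least $1-\delta$:*

1) *the list contains an $\epsilon$-stationary point;*
2) *such a point can be identified afterwards using at most $12KH$ exact evaluations of $f$.*

*Proof:* We first bound the credits and the cost. These bounds hold whatever the votes return. We then trace violations down the recursion to a flat point.

*Step 1: Credits and distances.* We claim that $\mathrm{Fork}_k(z)$ is well defined and returns a $+$-trail and a $-$-trail whose tips have credit at least $2K^k$ and whose points lie within distance $D_k=(4K)^k$ of $z$. This is clear for $k=0$. Let $k\ge1$, and assume the claim for $k-1$.

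The trail $A^\sigma$ visits every integer height from $y(z)$ to $y(u)$. The trail $B^{-\sigma}$ starts at $y(u)$ and moves in the opposite direction by steps of size at most one, and we stop following it if it reaches $y(z)$. Hence $y(w)$ is a height visited by $A^\sigma$, so $(w',c')$ exists. In a restart, $(w',c')=(z,0)$.

Every recursive call returns tips of credit at least $2\eta$. In particular, both tips have credit at least $2\eta$ after round $1$. Suppose both have credit at least $r\eta$ at the start of round $r\ge2$.

- An advance gives $A^\sigma$ a tip of credit at least $a+2\eta$.
- In a retreat, $(w,c)$ is the tip of $B^{-\sigma}$, so $\hat c\ge a+\eta$.
- In a restart, $\hat c\ge a-\eta\ge0$, and both new tips have credit at least $a+\eta$.

Each update preserves Definition 1, and both tips have credit at least $(r+1)\eta$ after round $r$. After the last round, this is $2K\eta=2K^k$.

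A round increases the largest distance from $z$ by at most $2D_{k-1}$. Thus all trail points, and all points $w$ used in comparisons, lie within $4KD_{k-1}=D_k$ of $z$. The claim follows.

*Step 2: Cost.* A call at depth $k\ge1$ makes at most $6K$ recursive calls and $4K$ comparisons. By Lemma 1, a comparison uses at most

$$q+(2D_k)^2/K^{k-1}=q+4K(16K)^k$$

partial gradients. The largest number $Q_k$ of partial gradients requested by a call at depth $k$ therefore satisfies $Q_0=q$ and

$$Q_k\le6KQ_{k-1}+4Kq+16K^2(16K)^k.\tag{4}$$

By induction, $Q_k\le(q+26K^2)(16K)^k$. Indeed, this bound at depth $k-1$ makes the right side of (4) at most

$$\Big(\tfrac38(q+26K^2)+\tfrac14q+16K^2\Big)(16K)^k\le(q+26K^2)(16K)^k.$$

Since $K^H\le Kn$, we obtain $Q_H\le Q$. The list has at most $(6K)^H\le K6^Hn$ points. From now on, assume that all votes are correct, which has probability at least $1-\delta$.

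*Step 3: Tracing violations.* Suppose that both trails returned by a call at depth $k\ge1$ contain violations. We show that the same is true of one of its recursive calls.

A violation in $A\oplus B$ yields a violation in $A$ or in $B$: if its entries lie on opposite sides of the junction, compare their scores with the score at the junction. We now undo the updates in reverse order, keeping one violation in each of $A^+$ and $A^-$.

*Undoing an advance.* The inequality $V+a+c-\eta>c'$ and the upper bound in (3) give

$$f(w)+c+a>f(w')+c'.$$

Consequently,

$$f(u)+a>f(w')+c'\qquad\text{or}\qquad f(w)+c>f(u).$$

The first alternative is a violation in the old $A^\sigma$, and the second is a violation in $B^{-\sigma}$. Separately, the violation we hold in $A^\sigma\oplus B^\sigma$ yields one in the old $A^\sigma$ or in $B^\sigma$. If either argument gives a violation in the old $A^\sigma$, we keep it and continue. Otherwise both $B^+$ and $B^-$ contain violations, and we are done.

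*Undoing a retreat.* The inequality $V+\hat c\le c'$ and the lower bound in (3) give

$$f(w)+\hat c\le f(w')+c'.\tag{5}$$

If our violation does not involve the appended entry, it already lies in the old $A^\sigma$. If it does, then by (5) its earlier entry has a score strictly below that of $(w',c')$. That entry therefore precedes $(w',c')$, and the two form a violation in the old $A^\sigma$.

*Undoing a restart.* Inequality (5) holds with $(w',c')=(z,0)$, so the trail $((z,0),(w,\hat c))$ has no violation. The violations in $A^+$ and $A^-$ thus yield violations in $C^+$ and $C^-$, and we are done.

If all updates are undone, we hold violations in both trails returned in round $1$. This proves the assertion.

*Step 4: Conclusion.* By Step 1, each tip returned by $\mathrm{Fork}_H(0)$ has score at least

$$\inf f+2K^H\ge\inf f+2n>f(0).$$

Both trails therefore contain a violation between their first and last entries. Applying Step 3 a total of $H$ times, we reach a call $\mathrm{Fork}_0(z)$ with $f(w^+)>f(z)-2$ and $f(w^-)>f(z)-2$.

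By (2), no reliable partial gradient at $z$ has norm above $3$. Hence $w^\pm=z\pm U_{q+1}$, and (2) applied to the Byzantine coordinate gives $|\nabla_{q+1}f(z)|\le3$. The listed point $z$ is flat, which proves 1).

This argument can be carried out explicitly if $f$ can be evaluated. It needs the values at $0$ and at the two final tips, and the values at $u,w,w'$ for each update that is undone. At most $4K-4$ updates are undone at each depth. The total is at most $3+(12K-12)H\le12KH$, which proves 2). ∎

With $K=2^{\lceil\sqrt{\log_2n}\rceil}$, Theorem 1 uses

$$\frac{q\,n}{(1-2\bar p)^2}\;2^{\mathcal O(\sqrt{\log n})}\,\log\frac{2q}{\delta}\tag{6}$$

queries, and identifying the point takes $2^{\mathcal O(\sqrt{\log n})}$ evaluations. For comparison, if all $q+1$ blocks were reliable and the $L_i$ were equal, the bound of [3, Theorem 1] would call for $\Theta(qn/(1-2\bar p)^2)$ iterations. At constant confidence, losing a coordinate entirely thus costs only the last two factors of (6). The guarantee in [3] also holds for a randomly chosen iterate. Theorem 2 below shows that this stronger form is impossible here.

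Alternatively, for any $\alpha>0$, a large constant $K$ gives $\mathcal O(\epsilon^{-2-\alpha})$ queries and $\mathcal O(\log(1/\epsilon))$ evaluations. The latter order is optimal by the one-dimensional lower bound of [12], applied to costs that depend only on $y$.

When the votes are correct, the run depends on $f$ only through $\nabla_xf$. The same list therefore serves every cost $f(x,y)+h(y)$ that satisfies Assumption 1 with the given constants. If, moreover, $f=F(x,y)+h(y)$ and exact values of $F$ are available, then a comparison needs only two such values. Taking $K=\lceil n\rceil$ and $H=1$ then requires $\mathcal O(qn)$ reliable partial gradients and $\mathcal O(n)$ values of $F$, with no subpolynomial loss.

Algorithm 1 relies on the fact that a walk on a line cannot turn without revisiting a point. The next theorem shows that its rate cannot be achieved for $m\ge2$, although the problem remains polynomial for every fixed $m$.

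**Theorem 2.** *Let $m\ge1$ and let Assumption 1 hold.*

1) *There is an algorithm that lists at most $(8n+3)^m$ points, one of which is $\epsilon$-stationary with probability at least $2/3$. It makes at most $Q'\cdot R(Q',1/12)$ queries, all to reliable blocks, where $Q'=C_m\,n^{m+1}(q+n^2)$ and $C_m$ depends only on $m$.*

2) *Suppose $p_i\ge2/3$ for all $i>q$. Let $L=\min_iL_i$, and suppose*

$$M=\Big\lfloor\frac{L\Delta}{1600\,m\,\epsilon^2}\Big\rfloor\ge1.$$

*Consider a randomized algorithm that makes at most $T$ queries, lists at most $\ell$ points, and succeeds with probability at least $2/3$ for every cost satisfying Assumption 1 and every adversary. Then $\ell\ge\frac23M^m$. If $d\ge13\ln(3\ell)$, then also $T\ge\frac13M^m$.*

The proof is in Appendix A. With the other parameters fixed, the optimal list length is $\Theta(\epsilon^{-2m})$ for every $m\ge1$. For $m=1$, the lower bound matches the exponent of $\epsilon$ in (6). For $m=2$, it already requires $\Omega(\epsilon^{-4})$ queries.

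## IV. AN ILLUSTRATIVE EXAMPLE

We show analytically why the heights cannot be treated independently. Let $d=q=m=1$ and, in unscaled variables, take

$$f(x,y)=3\cos2x-\tanh(y)\sin3x+\tfrac12\big(y+\tfrac12\big)^2.$$

This cost is bounded below and has block constants $L_1=21$ and $L_2=2$. Its partial derivatives are

$$\partial_xf=-3\cos x\,\big[4\sin x+\tanh(y)(1-4\sin^2x)\big],$$

$$\partial_yf=-\operatorname{sech}^2(y)\sin3x+y+\tfrac12.$$

Fix $y$ and run gradient flow in $x$ from $x=0$. For $y>0$, the bracket is positive on $[0,\pi/2)$, so the flow converges to $\pi/2$. There $\partial_yf\ge1/2$. For $y=0$, the flow stays at $0$, where $\partial_yf=1/2$. For $y<0$, it converges to $-\pi/2$ by symmetry. There $\partial_yf\le-1/2$, because $\operatorname{sech}^2y\ge1-|y|$.

Thus, even if the flow is run at every real height, all its limits have gradient norm at least $1/2$. The missing derivative jumps over zero. There is a stationary point with $x=\pi/2$ and $y<0$, which can be reached by descending at a positive height and carrying the result back down. The retreat and restart steps of Algorithm 1 allow this kind of transfer.

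## V. CONCLUSIONS

We examined the corruption model of [3] when some coordinates receive no reliable feedback. If the goal is to visit a stationary point, one such coordinate can be tolerated at the rate $T^{-1/2+o(1)}$, and two cannot. Each Byzantine coordinate multiplies the optimal number of candidates by a factor of order $\epsilon^{-2}$.

We have not determined the exact query exponent for $m\ge2$, which lies in $[2m,2m+6]$. It also remains open whether the subpolynomial factor in (6) is necessary, and how much easier the problem is when the Byzantine corruption probabilities lie in $[1/2,2/3)$.

## APPENDIX

### A. Proof of Theorem 2

**1)** We use the scaled variables. Let $N=\lceil4n\rceil$ and $S_t=\{y\in\mathbb Z^m:\|y\|_1\le t\}$. Layer $t$ consists of one point $(x_t(y),y)$ for each $y\in S_t$, starting with $x_0(0)=0$. For $y\in S_{t+1}$, the candidates for $x_{t+1}(y)$ are:

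- the vectors $x_t(y')$ with $y'\in S_t$ and $\|y'-y\|_1\le1$;
- if $y\in S_t$ and some reliable partial gradient at $(x_t(y),y)$ has norm above $3$, the result of the step (2) in one such block.

There are between $1$ and $2m+2$ candidates. Using Lemma 1 at height $y$ with $\eta=1/4$, compare each with one fixed candidate, and keep the one with the smallest estimate. By (3), its cost is within $1/4$ of that of the best candidate. After building layers $0,\dots,N$, output a layer chosen uniformly from $0,\dots,N-1$.

Each layer has at most $(2N+1)^m\le(8n+3)^m$ points. Candidates are at distance at most $2N$ from one another, so the number of partial gradients requested is at most

$$N(2N+1)^m\big[q+(2m+2)(q+16N^2)\big]\le C_m\,n^{m+1}(q+n^2).$$

Assume all votes are correct, and let $\Phi_t$ be the smallest cost in layer $t$. Each point is a candidate at its own height, so $\Phi_{t+1}\le\Phi_t+1/4$.

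Suppose layer $t$ contains no flat point. Its best point then has a partial gradient of norm above $3$. If this occurs in a reliable block, the second rule supplies a candidate of cost at most $\Phi_t-2$. Otherwise it occurs in a Byzantine coordinate, and by (2) the first rule supplies such a candidate at a neighboring height. In either case, $\Phi_{t+1}\le\Phi_t-2+1/4$.

If $N_0$ of the first $N$ layers contain no flat point, summation gives

$$-n\le\Phi_N-\Phi_0\le N/4-2N_0.$$

Hence $N_0\le N/4$, and the success probability is at least $\frac{11}{12}\cdot\frac34>\frac23$.

**2)** We use the original variables and take $z_0=0$.

*The instances.* Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\max\{-1,\min\{t/2,1\}\}$. Let

$$\chi(y)=\tfrac15\prod_{j=1}^m\cos^2(\pi y_j/4)\quad\text{for }y\in[-2,2]^m,$$

and let $\chi=0$ elsewhere. This function is continuously differentiable. Since $\pi^2/40<1/4$, the derivative $\partial_j\chi$ is $\frac14$-Lipschitz in $y_j$, and

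$$|\partial_j\chi(y)|\le\tfrac14\min\{|y_j|,1\}.\tag{7}$$

Let $\mathcal G=\{0,4,\dots,4(M-1)\}^m$. The *cells* $b+(-2,2)^m$, $b\in\mathcal G$, are disjoint. Independently choose $b^\star$ uniformly from $\mathcal G$ and, for each $b\in\mathcal G$, a vector $v_b$ uniformly from $\{\pm d^{-1/2}\}^d$. Set

$$g(x,y)=\sum_{j=1}^m\psi(y_j-b^\star_j)+\tfrac14\|x\|^2-\sum_{b\in\mathcal G}\chi(y-b)\sin\langle v_b,x\rangle.$$

The block constants of $g$ are at most $\frac12+\frac15$ in $x$ and $\frac12+\frac14$ in each $y_j$. Also, $g(0)-\inf g\le4m(M-1)+\frac15\le4mM$. Therefore

$$f(z)=\frac{400\epsilon^2}{L}\,g\Big(\frac{Lz}{20\epsilon}\Big)$$

satisfies Assumption 1, and its $\epsilon$-stationary points correspond to the points with $\|\nabla g\|\le1/20$. It suffices to consider $g$.

*The stationary points.* Suppose $\|\nabla g(x,y)\|\le1/20$. If $|y_j-b_j^\star|\ge2$ for some $j$, then (7) gives $|\partial_{y_j}g|\ge3/4$, a contradiction. So $y$ lies in the cell of $b^\star$. There (7) gives $|\partial_{y_j}g|\ge|y_j-b_j^\star|/4$. Hence $\|y-b^\star\|\le1/5$, and

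$$\chi(y-b^\star)\ge\tfrac15\Big(1-\tfrac{\pi^2}{16}\|y-b^\star\|^2\Big)\ge0.19.$$

Next, $\nabla_xg=x/2-\lambda v_{b^\star}$, where $\lambda=\chi(y-b^\star)\cos\langle v_{b^\star},x\rangle$. It follows that $\|x\|\le2(\frac15+\frac1{20})=\frac12$, and so $\lambda\ge0.19\cdot\frac78>0.15$. Thus

$$\|x\|\le\tfrac12\qquad\text{and}\qquad\langle v_{b^\star},x\rangle\ge2\big(\lambda-\tfrac1{20}\big)\ge\tfrac15.\tag{8}$$

*The adversary.* Queries to reliable blocks are answered correctly. Let $s(t)=(t-4k)/2$, where $4k$ is the multiple of $4$ nearest to $t$, with ties broken downward. The number $\psi'(y_j-b_j^\star)$ always equals an entry of the triple $(-1,1,s(y_j))$.

On a query to $y_j$, the uncorrupted answer gives this entry probability $1-p_{q+j}\le1/3$. The adversary distributes the remaining probability so that each entry of the triple has probability $1/3$. To the chosen entry it adds the true derivative of the last sum in $g$.

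The law of every answer is now independent of $b^\star$. It depends on the vectors $v_b$ only through the one whose cell contains the queried height, if there is such a cell.

*The bounds.* The entire run is independent of $b^\star$. The list meets at most $\ell$ cells, so it succeeds with probability at most $\ell/M^m$. This gives $\ell\ge\frac23M^m$.

Likewise, the cell of $b^\star$ is queried with probability at most $T/M^m$. Conditionally on $b^\star$ and on a run that does not query its cell, $v_{b^\star}$ is still uniform. By Hoeffding's inequality, each listed point then satisfies (8) with probability at most $e^{-2d/25}$. Therefore

$$\frac23\le\frac{T}{M^m}+\ell\,e^{-2d/25}.$$

If $d\ge13\ln(3\ell)$, the last term is at most $1/3$, and $T\ge\frac13M^m$. ∎
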